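# Unsupervised Clustering of Gaussian Curves using Logarithmically Few Measurements

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine how many measurements per curve are needed to learn a mixture of at most $k\ge2$ Gaussian processes with continuous means and covariances, when each curve is observed with Gaussian errors at $m$ independent random times. Put $r=\lfloor\log_2k\rfloor+1$. The mixture is identifiable if and only if $m\ge r$ when the classes share a covariance, $m\ge r+1$ when they have their own covariances and distinct means, and $m\ge2r$ in general. For separated classes with Hölder parameters, these values of $m$ already give the minimax rate that is available when the labels are known. For bounded parameters and no separation, we prove that once $m\ge3.11\log_2(2k)$, any fixed number of further measurements multiplies the $L^1$ distance between two mixtures by at most a constant. For $k$ bounded splines with fixed knots and a known error variance, $r$ measurements on each of $n$ curves give the minimax Wasserstein rate $n^{-1/(4k-2)}$.

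*Key words:* B-splines, clustering, functional data, Gaussian mixtures, identifiability, minimax rates, sparse designs

## 1. Introduction

In longitudinal studies and in process monitoring, the unit to be classified is a curve, but only a list of noisy values is recorded. Abraham *et al.* (2003) fitted each list by B-splines and applied $k$-means to the coefficients. They studied consistency when the number $m$ of measurements per curve, and then the number $n$ of curves, go to infinity, and they singled out a mixture of $k$ curves observed with error as an application. Their work raises two questions: how many measurements per curve are really needed to find $k$ classes, and what is lost by taking no more than that?

One might expect the answer to depend on the complexity of the curves. A least-squares fit needs as many measurements as coefficients. The method of Yamamoto & Terada (2024) avoids individual fits, but its consistency theorem still requires the numbers of measurements to grow. One might instead expect one or two measurements to be enough, as they are for a mean function (Cai & Yuan, 2011) or a covariance function. Indeed, mixtures of Gaussian processes are commonly fitted to very sparse data (James & Sugar, 2003).

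For such mixtures, observed with Gaussian errors at random times, neither guess is right. The number needed is logarithmic in $k$, and we find it exactly in three standard models. Below it, there are mixtures that no number of curves can tell apart. At it, smooth and separated classes are estimated at the same rate as with known labels. Our main technical result removes separation: for bounded parameters, $O(\log k)$ measurements distinguish *any* two mixtures as well as any fixed larger number of measurements, up to a constant factor.

The closest earlier results are the following. Huang *et al.* (2013) identify a mixture of regression curves from one measurement, provided that the curves are never tangent. This excludes splines which agree on an interval. For groups of i.i.d. observations from arbitrary components, $2k-1$ observations per group are necessary and sufficient (Vandermeulen & Scott, 2019), and Wei & Nguyen (2022) obtain rates for sufficiently long groups. Belkin & Sinha (2010) reduce a Gaussian mixture to coordinate marginals of dimension of order $k^2$. Liu & Moitra (2021, 2022) control Gaussian mixtures by finitely many moments, but do not seek moments involving few coordinates.

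Logarithmic bounds are known on the discrete cube (Frankl & Pach, 1983; Wigderson & Yehudayoff, 2016; Chen & Moitra, 2019), and our halving argument and parity examples come from that setting. We also borrow the annihilating operators of Liu and Moitra, and two dimension counts from algebraic complexity: partial derivatives (Nisan & Wigderson, 1997) and shifted partial derivatives (Kayal, 2012).

Section 2 introduces the models and section 3 the estimator. The results are stated in section 4 and illustrated in section 5. Section 6 discusses their limits. All proofs are in the appendix.

## 2. Mixtures of curves

Fix $k\ge2$. The curves $G^1,\dots,G^n$ are independent. Each belongs to class $l\le k$ with probability $w_l\ge0$, and is then a Gaussian process on $[0,1]$ with continuous mean $\mu_l$ and continuous covariance $\Gamma_l$. The labels are not observed. The data are the points $x^i_j$ and the values

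$$y^i_j=G^i(x^i_j)+\varepsilon^i_j,\qquad i\le n,\quad j\le m. \tag{1}$$

Throughout, we assume the following.

(A1) The $x^i_j$ are i.i.d. with a distribution $\nu$ whose density is bounded away from zero and infinity on $[0,1]$. The errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$. Curves, design and errors are independent.

A *mixture* $P$ consists of $\sigma$ and the mixing measure $\sum_lw_l\delta_{(\mu_l,\Gamma_l)}$. Write $\varphi_\theta$ for the Gaussian density with mean and covariance $\theta=(a,\Sigma)$. Given design points $x=(x_1,\dots,x_m)$, the measurements of one curve have density

$$p_x=\sum_{l=1}^kw_l\varphi_{\theta_l(x)},\qquad \theta_l(x)=\Big(\big(\mu_l(x_j)\big)_j,\ \big(\Gamma_l(x_j,x_{j'})\big)_{j,j'}+\sigma^2I\Big).$$

The extent to which $m$ measurements distinguish two mixtures is described by

$$D_m(P,\tilde P)^2=\int\|p_x-\tilde p_x\|_1^2\,\nu^m(dx),$$

which is non-decreasing in $m$. We set $r=\lfloor\log_2k\rfloor+1$ and attach a number $m^\star$ to each of three models.

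| Model | Restriction | $m^\star$ |
|---|---|---|
| I | common unknown covariance | $r$ |
| II | pairwise distinct means | $r+1$ |
| III | none | $2r$ |

We call *model 0* the part of model I in which $\Gamma_l=0$ and $\sigma$ is known. This is the mixture of $k$ curves observed with error, and its $m^\star$ is also $r$.

## 3. Description of the method

### 3.1. Class parameterization

We parameterize the classes and never fit an individual curve. Fix $L\ge2$ and $\alpha>0$, and let $\|\cdot\|$ denote the norm of $L^2(\nu)$ or $L^2(\nu^2)$. The following assumptions are used when stated.

(A2) $|\mu_l|\le L$, $|\Gamma_l|\le L$ and $1/L\le\sigma^2\le L$.

(A3) The Hölder norm of order $\alpha$ of each $\mu_l$, and that of order $2\alpha$ of each $\Gamma_l$, are at most $L$.

(A4) For some $\delta>0$, all $w_l\ge\delta$. For $l\ne l'$, we have $\|\mu_l-\mu_{l'}\|\ge\delta$ in models I and II, and $\|\mu_l-\mu_{l'}\|+\|\Gamma_l-\Gamma_{l'}\|\ge\delta$ in model III.

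Assumption (A4) lets the means cross, touch, or coincide on long intervals.

Let $\mathcal P$ be the set of mixtures in the chosen model that satisfy (A2), (A3) and, if it is imposed, (A4). Put $\epsilon=n^{-\alpha/(2\alpha+1)}$. We choose a finite set $\mathcal N\subset\mathcal P$ such that every $P\in\mathcal P$ has an approximation $P^\circ\in\mathcal N$ with two properties: its means, covariances and error variance are uniformly within $\epsilon$ of those of $P$, and $w_l\le(1+\epsilon^2)w_l^\circ$ for all $l$.

A Hölder ball of order $s$ on $[0,1]^q$ has uniform $\epsilon$-entropy $O(\epsilon^{-q/s})$ (Kolmogorov & Tikhomirov, 1961). The weights and $\sigma$ contribute $O(1+\log(1/\epsilon))$. We can therefore take

$$\log|\mathcal N|\le C\epsilon^{-1/\alpha}. \tag{2}$$

### 3.2. Clustering

The estimator $\hat P$ maximizes $\prod_ip_{x^i}(y^i)$ over $\mathcal N$. The estimated means $\hat\mu_l$ are the cluster centres. A curve with measurements $y$ at points $x$ is assigned to the class that maximizes $\hat w_l\varphi_{\hat\theta_l(x)}(y)$. If the curves have different numbers of measurements, one may keep those with at least $m$ and use $m$ measurements from each.

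## 4. Identifiability and rates of convergence

We first give the exact number of measurements and the rate attained with it. We then turn to classes that may be arbitrarily close or arbitrarily rare. A model is *identifiable* if the law of $(x^1,y^1)$ determines the mixture within that model. Constants $c$ and $C$ never depend on $n$ or on the mixtures considered.

**Theorem 1**

*Each of the models 0, I, II and III is identifiable if and only if $m\ge m^\star$. For $m<m^\star$, identifiability fails even if $\sigma$ is known and all curves belong to a given space of continuous splines, provided that its basis contains $m^\star$ B-splines with disjoint supports.*

Here the support of a function is the set where it is non-zero. To state a rate, put $v_l(s)=\Gamma_l(s,s)+\sigma^2$ and

$$\ell(P,\tilde P)=\min_\varsigma\sum_{l=1}^k\Big(|w_l-\tilde w_{\varsigma(l)}|+\|\mu_l-\tilde\mu_{\varsigma(l)}\|+\|\Gamma_l-\tilde\Gamma_{\varsigma(l)}\|+\|v_l-\tilde v_{\varsigma(l)}\|\Big),$$

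where $\varsigma$ ranges over permutations.

**Theorem 2**

*Consider model I, II or III under (A2)–(A4), with $m$ fixed.*

*(i) If $m\ge m^\star$, then $\ell(P,\tilde P)\le CD_m(P,\tilde P)$ on $\mathcal P$, and*

$$\sup_{P\in\mathcal P}\mathbb E\,\ell(\hat P,P)^2\le Cn^{-2\alpha/(2\alpha+1)}.$$

*For a new curve with any fixed number of measurements, the expected misclassification probability of the rule of section 3.2, after relabelling, exceeds the Bayes risk by at most $Cn^{-\alpha/(2\alpha+1)}$.*

*(ii) Suppose that $\delta\le\delta_0(k,\alpha,\nu)$. Every estimator has maximal risk at least $cn^{-2\alpha/(2\alpha+1)}$ for the loss $\ell^2$, even if it is given the labels. If $m<m^\star$ and the labels are not given, the maximal risk is at least $c$.*

Thus a single additional measurement takes the problem from inconsistency to the rate of supervised estimation.

The next theorem is our main tool when (A4) is dropped. For $x\in[0,1]^M$ and $A\subset\{1,\dots,M\}$, let $x_A=(x_j)_{j\in A}$. Put

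$$m^\dagger=\left\lfloor\frac{\log(2k)}{\log(5/4)}\right\rfloor\le3.11\log_2(2k).$$

**Theorem 3**

*Let $M\ge m\ge m^\dagger$. There is $C=C(k,M,L)$ such that, for any two mixtures satisfying (A2) and all $x\in[0,1]^M$,*

$$\|p_x-\tilde p_x\|_1\le C\max_{|A|=m}\|p_{x_A}-\tilde p_{x_A}\|_1. \tag{3}$$

*Consequently $D_M\le C'D_m$. If all classes of both mixtures have the same covariance and the same $\sigma$, as in model 0, then $m\ge r$ is enough. This last bound cannot be lowered.*

The point of (3) is that it is linear, and that its constant is unaffected when classes merge or weights vanish. No smoothness is needed. In particular, under (A2) and (A3) alone,

$$\sup_{P\in\mathcal P}\mathbb E\,D_M(\hat P,P)^2\le Cn^{-2\alpha/(2\alpha+1)}\quad\text{for every fixed }M, \tag{4}$$

provided that $m\ge m^\dagger$ in model III or $m\ge r$ in model 0. So the joint law of many measurements can be estimated although they are never observed together.

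Finally, let $\mathcal S$ be the space of splines of a fixed degree $d\ge1$ with fixed knots, as in Abraham *et al.* (2003). In model 0, let $W_1$ be the Wasserstein distance between mixing measures for the norm $\|\cdot\|$.

**Theorem 4**

*Consider model 0 with $\mu_l\in\mathcal S$, under (A2) and with no separation. For every fixed $m\ge r$,*

$$cn^{-1/(4k-2)}\le\inf_{\check P}\sup_P\mathbb E\,W_1(\check P,P)\le Cn^{-1/(4k-2)}.$$

This is the minimax rate for a Gaussian mixture of $k$ real numbers (Heinrich & Kahn, 2018; Wu & Yang, 2020). It is attained here even when $m$ is far smaller than the number of spline coefficients.

## 5. The acidification example

The study of Abraham *et al.* (2003) has $k=3$ classes of pH curves, 11 spline coefficients and about 224 readings per curve. We do not re-analyse these data, but they give a sense of scale.

| $k$ | Model I | Model II | Model III |
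|---|---|---|---|
| 2–3 | 2 | 3 | 4 |
| 4–7 | 3 | 4 | 6 |
| 8–15 | 4 | 5 | 8 |

With three Gaussian classes, a common covariance and many batches, two readings per batch at random times would identify the classes.

One reading would not. Let $b_1$ and $b_2$ be an early and a late B-spline with disjoint supports. The curves $\pm(b_1+b_2)$, with equal weights, describe a process in which an early departure from the average predicts a late departure of the same sign. The curves $\pm(b_1-b_2)$ describe the opposite association. A single reading has the same law in both cases. Theorem 1 shows that the worst ambiguities are obtained by iterating this example.

## 6. Discussion

For Gaussian classes, the number of measurements needed is governed by the number of classes and not by the dimension of the curves. The centres considered here are the class means. In model 0 they are also optimal $k$-means centres of the curves, but the two notions can differ when the classes have their own variability.

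The results rely on Gaussian laws and on a design that varies from curve to curve. The constants come from compactness arguments and may be large. The estimator of section 3 requires a search over a large set, and we make no claim about computing it efficiently.

Two questions remain. First, the smallest $m$ for which (3) holds in model III lies between $2r$ and $m^\dagger$. It is not always $2r$: appendix 3 shows that four measurements do not suffice for (3) when $k=3$. Secondly, for Hölder curves in model 0 without separation, (4) and inequality (9) below give the Wasserstein rate $n^{-\alpha/\{(2\alpha+1)(2k-1)\}}$. We do not know whether this rate is optimal.

## Appendix

The following notation is common to all the proofs. Let $\Theta_M$ be the compact set of $\theta=(a,\Sigma)$ in dimension $M$ with $|a_j|\le L$ and with the eigenvalues of $\Sigma$ in $[1/L,(M+1)L]$. Under (A2), $\theta_l(x)\in\Theta_M$. Let $|\theta|_\infty$ be the largest absolute entry of $\theta$.

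For an integrable function $p$ on $\mathbb R^M$, let $p^A$ be its marginal on the coordinates in $A$, and put $\|p\|_{(m)}=\max_{|A|=m}\|p^A\|_1$. Since $(p_x)^A=p_{x_A}$, bounding the maximum by a sum gives

$$\int\|p_x-\tilde p_x\|_{(m)}^2\,\nu^M(dx)\le\binom MmD_m(P,\tilde P)^2. \tag{5}$$

The Laplace transform of $\varphi_\theta$ is $e^{q_\theta}$, where $q_\theta(\xi)=a'\xi+\xi'\Sigma\xi/2$. If $p$ has transform $F$, then $p^A$ has transform $F^A$, obtained by setting $\xi_j=0$ for $j\notin A$.

We shall use the following *independence property*. If the $q_g$ are distinct real polynomials vanishing at 0 and the $R_g$ are polynomials, then $\sum_gR_ge^{q_g}=0$ forces all $R_g=0$. To see this, restrict to a line through 0 on which the $q_g$ remain distinct and the non-zero $R_g$ remain non-zero. One term then dominates at infinity.

### Appendix 1: Proof of theorem 1

**Lemma 1**

*Let $\theta_1,\dots,\theta_N$ be distinct. There are an index $g$ and a set $A$ such that $q_{\theta_g}^A\ne q_{\theta_j}^A$ for all $j\ne g$. The set is built in at most $\lfloor\log_2N\rfloor$ steps, each of which adds at most two coordinates. If the means are distinct, each step adds at most one. If no three means coincide, at most one step adds two.*

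*Proof.* Start with all indices and $A=\emptyset$. While several indices remain, choose an entry of the mean that is not constant over them. If there is none, choose such an entry of the covariance. Add the coordinates of this entry to $A$, and keep only the indices at which it takes a given least frequent value. At most half of the indices survive a step. The last survivor differs on $A$ from every discarded index. A covariance entry is used only when all survivors have the same mean, which gives the last two assertions. ∎

By the independence property, if $F=\sum_jR_je^{q_{\theta_j}}$, then

$$F^{A'}\ne0\quad\text{whenever }A'\supset A\text{ and }R_g^{A'}\ne0. \tag{6}$$

The models I, II and III also make sense for Gaussian mixtures on $\mathbb R^M$.

**Lemma 2**

*Let $M\ge m^\star$, and let $p$ and $\tilde p$ be mixtures of at most $k$ Gaussian densities on $\mathbb R^M$, in the same model. If $\|p-\tilde p\|_{(m^\star)}=0$, their mixing measures are equal.*

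*Proof.* Otherwise the difference of the mixing measures has $N$ atoms with non-zero masses, where $1\le N\le2k$. Lemma 1 takes at most $\lfloor\log_2(2k)\rfloor=r$ steps on these atoms.

In model III this gives $|A|\le2r$. In model II no three atoms share a mean, so $|A|\le r+1$. In model I we have $m^\star\ge2$, so all two-dimensional marginals agree. By the independence property, the two common covariance matrices agree on every pair of coordinates. The atoms therefore have distinct means, and $|A|\le r$.

In each case (6), with constant $R_j$, contradicts the assumption. ∎

*Sufficiency.* Suppose that $m\ge m^\star$ and that $P$ and $\tilde P$ give the same law to the data. By continuity and (A1), $p_x=\tilde p_x$ for every $x\in[0,1]^m$.

Choose $x\in[0,1]^M$, with $M\ge m$, so that any two different means, and any two different covariances, occurring in $P$ or $\tilde P$ differ at $x$. Include a repeated point $x_1=x_2$, so that $\sigma^2=\Sigma_{11}-\Sigma_{12}$ can be read from $\theta_l(x)$. The map $(\mu_l,\Gamma_l,\sigma)\mapsto\theta_l(x)$ is then one-to-one on the classes of both mixtures. Lemma 2 gives $P=\tilde P$.

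*Necessity.* Take non-zero continuous functions $b_1,\dots,b_{m^\star}$ with disjoint supports, for instance B-splines. Let $Z_1,\dots,Z_r$ be independent standard normal variables. To each $s\in\{-1,1\}^r$ attach the Gaussian process

$$G_s=\begin{cases}\sum_{j\le r}s_jb_j&\text{in models 0 and I},\\[2pt] \sum_{j<r}s_jb_j+Z_r(b_r+s_rb_{r+1})&\text{in model II},\\[2pt] \sum_{j\le r}Z_j(b_{2j-1}+s_jb_{2j})&\text{in model III}.\end{cases}$$

Different sign vectors give different laws. Let $P_+$ and $P_-$ be the uniform mixtures over $\prod_js_j=1$ and $\prod_js_j=-1$, with the same $\sigma$. Each has $2^{r-1}\le k$ classes. In model II the means within each mixture are distinct, because $s_r$ is determined by the other signs.

If $x$ has fewer than $m^\star$ points, some $b_j$ vanishes at all of them. The law of $G_s(x)$ then does not depend on the sign attached to $b_j$; in models II and III this uses the symmetry of the normal variables. Reversing that sign exchanges $P_+$ and $P_-$. Hence they have the same density at $x$. ∎

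### Appendix 2: Proof of theorem 2

Let $\mathcal K$ be the compact set of lists $\pi=(w_l,\theta_l)_{l\le k}$ with $\theta_l\in\Theta_M$, $w_l\ge\delta$, $\sum_lw_l=1$ and $|\theta_l-\theta_{l'}|_\infty\ge\delta/4$ for $l\ne l'$. In models I and II we require this separation of the means alone, and in model I we require equal covariances. Put

$$e_\varsigma(\pi,\tilde\pi)=\sum_l\big(|w_l-\tilde w_{\varsigma(l)}|+|\theta_l-\tilde\theta_{\varsigma(l)}|_\infty\big).$$

**Lemma 3**

*If $M\ge m^\star$, then $\min_\varsigma e_\varsigma(\pi,\tilde\pi)\le C\|p-\tilde p\|_{(m^\star)}$ on $\mathcal K$.*

*Proof.* Otherwise there are $\pi_n,\tilde\pi_n\in\mathcal K$ with $e_n=\min_\varsigma e_\varsigma>0$ and $\|p_n-\tilde p_n\|_{(m^\star)}/e_n\to0$. Relabel so that the identity attains the minimum, and pass to convergent subsequences. By lemma 2, $e_n\to0$, so both lists have the same limit $(w_l,\theta_l)_l$.

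We may assume that the differences of the weights, means and covariances, divided by $e_n$, converge to $(t_l,u_l,H_l)$. These limits are not all zero. The map $\theta\mapsto\varphi_\theta$ is continuously differentiable into $L^1$. Thus $(p_n-\tilde p_n)/e_n$ converges in $L^1$ to a function with transform

$$F=\sum_lR_le^{q_{\theta_l}},\qquad R_l(\xi)=t_l+w_lu_l'\xi+w_l\,\xi'H_l\xi/2.$$

The $R_l$ are not all zero, but $F^A=0$ whenever $|A|\le m^\star$.

Apply lemma 1 to the indices with $R_l\ne0$. It takes at most $r-1$ steps. Add the coordinates of one non-zero monomial of $R_g$, of which there are at most two. The resulting set has at most $2r$ elements in model III and at most $r+1$ in model II. This contradicts (6).

In model I all the $H_l$ equal one matrix $H$. If $H=0$, then $R_g$ is affine and the same argument uses at most $r$ coordinates. If $H\ne0$, choose $A$ with $|A|=2\le r$ on which $H$ is non-zero, and collect the terms of $F^A$ with equal exponents. The quadratic part of each resulting polynomial is a positive multiple of the restriction of $\xi'H\xi$. Hence $F^A\ne0$, which is again a contradiction. ∎

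*The inequality $\ell\le CD_m$.* Let $P,\tilde P\in\mathcal P$. Draw $x^0$ from $\nu^{2k(k-1)}$, reserving two points for each pair of classes of $P$ and two for each pair of classes of $\tilde P$.

A function bounded by $2L$, with $L^2$ norm at least $\delta/2$, is at least $\delta/4$ in absolute value with probability at least $3\delta^2/(64L^2)$. By (A4) and independence, there is therefore an event $\Omega_0$, of probability at least $c$, on which the classes of each mixture are separated at $x^0$ as required in $\mathcal K$.

Fix $x^0\in\Omega_0$ and let $x=(x^0,s,t)$, so that $M=2k(k-1)+2\ge m^\star$. Write $e_\varsigma(x)$ for the discrepancy between the lists of $P$ and $\tilde P$ at $x$. Let $\varsigma_0$ minimize $e_\varsigma(x^0)$ and let $\varsigma$ minimize $e_\varsigma(x)$. If $\varsigma\ne\varsigma_0$, separation gives

$$\delta/4\le e_\varsigma(x^0)+e_{\varsigma_0}(x^0)\le2e_\varsigma(x).$$

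Since $e_{\varsigma_0}(x)$ is bounded, we have $e_{\varsigma_0}(x)\le Ce_\varsigma(x)$ in all cases. Lemma 3 now yields

$$e_{\varsigma_0}(x^0,s,t)\le C\|p_x-\tilde p_x\|_{(m^\star)}\quad\text{for all }s,t.$$

The permutation $\varsigma_0$ does not depend on $(s,t)$, and the entries of $\theta_l(x)$ include $\mu_l(s)$, $\Gamma_l(s,t)$ and $v_l(s)$. Square and integrate, first over $(s,t)$ and then over $x^0\in\Omega_0$. With (5), this gives $\ell(P,\tilde P)\le CD_{m^\star}\le CD_m$.

*The risk of $\hat P$.* This step follows Barron & Cover (1991) and does not use (A4). Let $\rho(\tilde P)=\iint(p_x\tilde p_x)^{1/2}\,dy\,\nu^m(dx)$, and let $\Lambda(\tilde P)$ be the log-likelihood ratio of the sample for $\tilde P$ against $P$. For each $\tilde P\in\mathcal N$, the variable $e^{\Lambda(\tilde P)/2}\rho(\tilde P)^{-n}$ has mean one. Summing over $\mathcal N$ and using Jensen's inequality,

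$$-n\,\mathbb E\log\rho(\hat P)\le\log|\mathcal N|-\tfrac12\mathbb E\Lambda(\hat P)\le\log|\mathcal N|-\tfrac12\mathbb E\Lambda(P^\circ).$$

The quantity $-\mathbb E\Lambda(P^\circ)/n$ is the Kullback divergence between the laws of one observed curve. It can only increase when the label is also observed, so it is at most $\log(1+\epsilon^2)+C\epsilon^2$. Moreover $D_m^2\le8(1-\rho)\le-8\log\rho$. By (2),

$$\mathbb ED_m(\hat P,P)^2\le C\big(\epsilon^{-1/\alpha}/n+\epsilon^2\big)\le Cn^{-2\alpha/(2\alpha+1)}. \tag{7}$$

This proves the bound on $\mathbb E\,\ell^2$.

For a new curve with $M$ measurements, relabel $\hat P$ by the permutation that attains $\ell$. Comparing the estimated rule with the Bayes rule pointwise bounds the excess misclassification probability by

$$\sum_l\int\|w_l\varphi_{\theta_l(x)}-\hat w_l\varphi_{\hat\theta_l(x)}\|_1\,\nu^M(dx).$$

This is at most $C\ell(\hat P,P)$, because $\theta\mapsto\varphi_\theta$ is Lipschitz from $\Theta_M$ into $L^1$. Part (i) is proved.

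*Lower bounds.* Take $\sigma=1$, $w_l=1/k$, $\Gamma_l=0$, $\mu_l=l/k$ for $l\ge2$, and $\mu_1=1/k+f$, where $f$ has Hölder norm at most $1/(4k)$. These mixtures $P_f$ belong to $\mathcal P$ for small $\delta$, and $\ell(P_f,P_{\tilde f})=\|f-\tilde f\|$. With the labels given, the Kullback divergence between the two samples is $nm\|f-\tilde f\|^2/(2k)$.

For small $h$, this Hölder ball contains $e^{c/h}$ functions whose mutual distances lie between $ch^\alpha$ and $Ch^\alpha$ (Tsybakov, 2009, section 2.6). Fano's inequality, with $h$ a small multiple of $n^{-1/(2\alpha+1)}$, gives the first assertion of (ii).

For the second, build $P_+$ and $P_-$ of appendix 1 from small smooth bumps. Add to both the same $k-2^{r-1}$ distinct constant curves with values in $(0,1]$, and give every class weight $1/k$. For small $\delta$ we obtain two elements of $\mathcal P$ at positive distance, with the same law for the data. ∎

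### Appendix 3: Proof of theorem 3

Fix $M$ and $N$. Let $\mathcal E$ be the set of functions $\sum_{j\le N}c_j\varphi_{\theta_j}$ with $c_j\in\mathbb R$ and $\theta_j\in\Theta_M$. When classes merge, such a sum can be very small because of cancellations. The first lemma shows that it still has a limit after normalization.

**Lemma 4**

*Every sequence $p_n\in\mathcal E$ with $\|p_n\|_1=1$ has a subsequence that converges pointwise and is dominated by a function of the form $Ce^{-c|y|^2}$.*

*Proof.* We may assume that each $\theta_{jn}$ converges. Group the indices $j$ according to their limits, and call the distinct limits $\bar\theta_g$. Then

$$p_n=\sum_g\varphi_{\bar\theta_g}h_{gn},\qquad h_{gn}=\sum_{j\le N}c'_{jn}e^{u_{jn}},$$

where the $u_{jn}$ are polynomials of degree at most two whose coefficients tend to zero. Each sum is padded with zero terms if necessary. Put $J=2^N-1$ and $\tau_{gn}=\max_{|\gamma|<J}|\partial^\gamma h_{gn}(0)|$.

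Fix $g$, $n$ and a unit vector $z$. Let $f(t)=h_{gn}(tz)$, $U_j(t)=u_{jn}(tz)$ and $\mathcal D_j=d/dt-U_j'$. For a polynomial $R$,

$$\mathcal D_j(Re^{U_i})=\{R'+(U_i-U_j)'R\}e^{U_i}.$$

So $\mathcal D_j$ differentiates the polynomial factor of the $j$th term, and raises the degree of the other factors by at most one. By induction, after applying $\mathcal D_j^{2^{j-1}}\cdots\mathcal D_2^2\mathcal D_1$ to $f$, the first $j$ terms have vanished and the other factors have degree at most $2^j-1$. For $j=N$ we obtain an operator of order $J$ that annihilates $f$.

Let $f_0=f$, and let $f_1,\dots,f_J=0$ be the results of applying its $J$ factors one at a time. Then

$$f_s'=\omega_sf_s+f_{s+1},\qquad0\le s<J,$$

where the $\omega_s$ are affine functions whose coefficients are bounded by some $\eta_n\to0$, uniformly in $z$. Also $f_s(0)=f^{(s)}(0)+O(\eta_n\tau_{gn})$. Gronwall's inequality gives, for large $n$,

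$$|h_{gn}(y)|\le C\tau_{gn}\exp\big(2|y|+\eta_n|y|^2\big).$$

In particular $\tau_n=\max_g\tau_{gn}>0$.

Along a subsequence, the numbers $\partial^\gamma h_{gn}(0)/\tau_n$, for $|\gamma|<J$, all converge. Let $R_g$ be the polynomial of degree less than $J$ that has these limits as its derivatives at 0. The $R_g$ are not all zero. The linear system above tends to the equation $f^{(J)}=0$, so $h_{gn}/\tau_n\to R_g$ on every ray.

Hence $p_n/\tau_n$ converges pointwise to $\sum_gR_g\varphi_{\bar\theta_g}$, under a bound $Ce^{-c|y|^2}$. The limit is non-zero by the independence property. It follows that $1/\tau_n=\|p_n/\tau_n\|_1$ has a finite positive limit, and the lemma is proved. ∎

The limit in lemma 4 has $L^1$ norm one, and all moments converge to its moments. Arguing by contradiction, we also obtain, for every multi-index $\gamma$,

$$\Big|\int y^\gamma p(y)\,dy\Big|\le C_\gamma\|p\|_1\qquad\text{for all }p\in\mathcal E. \tag{8}$$

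Let $s(\gamma)$ be the number of non-zero entries of $\gamma$.

**Lemma 5**

*A limit $p$ in lemma 4 has a non-zero moment $\int y^\gamma p$ with $(5/4)^{s(\gamma)}\le N$. If, for each $n$, all the terms of $p_n$ have the same covariance, then one can have $2^{s(\gamma)}\le N$.*

*Proof.* Let $F$ and $F_n$ be the transforms of $p$ and $p_n$. The function $F$ is entire and non-zero, and the Taylor coefficients of $F_n$ converge to those of $F$. Order monomials by degree and then lexicographically. This order is preserved when the same vector is added to two exponents.

Let $\xi^\gamma$ be the first monomial of $F$ with a non-zero coefficient, and put $s=s(\gamma)$. Set to zero the variables that do not occur in $\xi^\gamma$. There remain $s$ variables, all $\gamma_i\ge1$, and the first monomial is unchanged.

For $\kappa\in\{-1,0,1,2,\dots\}^s$, let $T_\kappa$ be the operator that differentiates once in $\xi_i$ if $\kappa_i=-1$, and multiplies by $\xi_i^{\kappa_i}$ otherwise. The first monomial of $T_\kappa F$ is $\xi^{\gamma+\kappa}$. For any finite set of indices $\kappa$, the matrix of the coefficients of $\xi^{\gamma+\kappa'}$ in $T_\kappa F$ is therefore triangular with a non-zero diagonal. It remains invertible when $F$ is replaced by $F_n$ with $n$ large. So the corresponding functions $T_\kappa F_n$ are linearly independent.

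On the other hand, $F_n=\sum_{j\le N}c_je^{q_j}$ with $q_j$ quadratic. Each differentiation or multiplication by a variable raises the degree of a polynomial factor by at most one. If $\sum_i|\kappa_i|\le t$, then $T_\kappa F_n=\sum_jR_je^{q_j}$ with all $\deg R_j\le t$. Comparing dimensions, for every integer $t\ge0$,

$$\#\Big\{\kappa:\sum_i|\kappa_i|\le t\Big\}\le N\,\#\Big\{\beta\in\mathbb N^s:\sum_i\beta_i\le t\Big\}.$$

Multiply by $2^{-t}$ and sum over $t$. The left side gives $2(\tfrac12+2)^s$ and the right side gives $2N\,2^s$. Thus $(5/4)^s\le N$.

Suppose now that the terms of $p_n$ have a common covariance $\Sigma_n$. We may assume that $\Sigma_n\to\Sigma$. Replace $F_n$ by $F_ne^{-\xi'\Sigma_n\xi/2}$ and $F$ by $Fe^{-\xi'\Sigma\xi/2}$, which does not change the first monomial. The $q_j$ are now linear. The $2^s$ functions $T_\kappa F_n$ with $\kappa\in\{-1,0\}^s$ are independent for large $n$, and lie in the span of the $N$ functions $e^{q_j}$. Thus $2^s\le N$. ∎

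**Proposition 1**

*If $m\ge\lfloor\log N/\log(5/4)\rfloor$, there are $T$ and $C$ such that, for all $p\in\mathcal E$,*

$$\|p\|_1\le C\max\Big\{\Big|\int y^\gamma p\Big|:\ |\gamma|\le T,\ s(\gamma)\le m\Big\}.$$

*For combinations with a common covariance, $m\ge\lfloor\log_2N\rfloor$ is enough.*

*Proof.* Otherwise there are $p_n$ with $\|p_n\|_1=1$ whose moments with $|\gamma|\le n$ and $s(\gamma)\le m$ are at most $1/n$ in absolute value. A limit given by lemma 4 contradicts lemma 5. ∎

*Proof of theorem 3.* Apply proposition 1 to $p=p_x-\tilde p_x$, with $N=2k$. Each moment that appears is a moment of a marginal $p^A$ with $|A|=m$. This marginal is itself a combination of $2k$ Gaussian densities with parameters in $\Theta_M$ restricted to $A$, a compact set to which lemma 4 applies equally. By (8) in dimension $m$, the moment is at most $C\|p^A\|_1$.

This proves (3), and (5) gives $D_M\le C'D_m$. The mixtures $P_\pm$ of model 0 show that (3) fails when $m<r\le M$. Finally, (4) follows from (7). ∎

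*The example announced in section 6.* For small $\eta>0$, the function

$$\big\{\cosh(\eta\xi_1+\eta^2\xi_2\xi_3)-e^{\eta^2\xi_1^2/2}\big\}\sinh(\eta\xi_4\xi_5)\,e^{|\xi|^2}$$

is the difference of the transforms of two mixtures of three Gaussian densities on $\mathbb R^5$. These can be realized in model III with $\sigma=1$, using five bumps with disjoint supports and one design point at the peak of each. The function equals $\eta^4\xi_1\xi_2\xi_3\xi_4\xi_5\,e^{|\xi|^2}+O(\eta^5)$, and the corresponding expansion of the densities holds in $L^1$. The leading term vanishes when any $\xi_j$ is zero. So for $m=4$ the left side of (3) has order $\eta^4$, while the right side is $O(\eta^5)$.

### Appendix 4: Proof of theorem 4

We use two results on $k$-atomic probability measures on a fixed interval (Wu & Yang, 2020; see also Heinrich & Kahn, 2018).

(a) If their first $2k-1$ moments differ by at most $\eta$, their $W_1$ distance is at most $C\eta^{1/(2k-1)}$.

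(b) The minimax $W_1$ risk for estimating such a measure from $n$ observations of its convolution with a fixed normal law is at least $cn^{-1/(4k-2)}$.

We first show that, in model 0 and under (A2),

$$W_1(P,\tilde P)^{2k-1}\le CD_{2k-1}(P,\tilde P). \tag{9}$$

The projection step is that of Doss *et al.* (2023). The curves of $P$ and $\tilde P$ span a space of dimension at most $2k$. A uniformly chosen unit vector $z$ of this space satisfies, with positive probability, $|\langle z,u\rangle|\ge c_k\|u\|$ for every difference $u$ of two of these curves. Fix such a $z$. Then $W_1(P,\tilde P)$ is at most $1/c_k$ times the $W_1$ distance between the mixing measures projected on $z$.

For $s\le2k-1$, the errors being independent and centred,

$$\int y_1\cdots y_s\,p_x(y)\,dy=\sum_lw_l\,\mu_l(x_1)\cdots\mu_l(x_s).$$

By (8), the difference of these functions for $P$ and $\tilde P$ has $L^2$ norm at most $CD_{2k-1}$. Integrating against $z(x_1)\cdots z(x_s)$ shows that the $s$th moments of the projected measures differ by at most $CD_{2k-1}$. Result (a) gives (9).

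*Upper bound.* Take $T$ from the common-covariance case of proposition 1, with $M=2k-1$, $N=2k$ and $m=r$. For $\gamma\in\mathbb N^r$ with $|\gamma|\le T$, put $f^P_\gamma(x)=\int y^\gamma p_x(y)\,dy$ on $[0,1]^r$. This is a polynomial of degree at most $T$ in the B-spline values at $x_1,\dots,x_r$. It therefore belongs to a fixed finite-dimensional space of bounded functions. Let $(\psi_b)_b$ be an orthonormal basis of that space in $L^2(\nu^r)$.

Using the first $r$ measurements of each curve, define

$$\hat f_\gamma=\sum_b\psi_b\,\frac1n\sum_{i=1}^n(y^i)^\gamma\psi_b(x^i).$$

The coefficients are unbiased and have variance at most $C/n$. Let $\check P$ minimize $\sum_\gamma\|\hat f_\gamma-f^{\check P}_\gamma\|^2$ over the compact set of admissible mixtures. By the triangle inequality,

$$\mathbb E\sum_\gamma\|f_\gamma^{\check P}-f_\gamma^P\|^2\le C/n.$$

Squaring the inequality of proposition 1 and integrating over $x$ gives $\mathbb ED_{2k-1}(\check P,P)^2\le C/n$. The upper bound follows from (9) and Jensen's inequality.

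*Lower bound.* Restrict the model to constant curves, which belong to $\mathcal S$. The averages $m^{-1}\sum_jy^i_j$ are then sufficient. Their law is the convolution of the mixing measure with $N(0,\sigma^2/m)$. The map $\mu\mapsto\int\mu\,d\nu$ does not increase $W_1$, so result (b) applies. ∎
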